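# A Short Proof of the Local Typicality Approximation Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The typicality of an object is its Gaussian kernel density in a finite data set. The local typicality approximation theorem of Hua, Pei, Fu, Lin and Leung (VLDB 2007) bounds the error made when candidates are scored against their joint neighborhood instead of the whole data set. It has two inequalities, one for the selected object and one for the scores. We prove both at once, at full strength, by a four-sentence averaging argument that uses only the definitions.

We add two results that the proof does not need. (1) The constant in both inequalities is the best possible over all data sets. (2) The same constant bounds the error of an entire tournament of any depth, provided that each node scores against a set containing the neighborhood of its subtree and that these sets are nested.

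## 1. INTRODUCTION

A decision can often be made before all the evidence has been examined. Suppose that we want the most typical of several candidates in a large data set. Every object contributes to the score of every candidate, but a distant object contributes little. How much can we lose by consulting only the nearby objects?

Hua et al. [3, Theorem 2] answered this question. Their theorem underlies the quality guarantees of their local methods for top-k typicality queries. This paper gives a simpler proof of it.

### 1.1 A Motivating Example

A panel of judges awards nonnegative marks to Ann and Bob. On the score cards opened so far, Ann's total is at least Bob's. Each unopened card gives Bob less than one point. *How far ahead can Bob finish in average mark?*

Bob's lead must be less than one point. He gains nothing in total from the opened cards, and less than one point from each of the others. To see this, we need neither contestant's average, nor the fraction of cards opened.

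For typicality, the judges are the data objects and the opened cards are the neighborhood. The same reasoning also compares a candidate's global score with its local score: let Ann receive, on every card, Bob's average over the opened cards.

### 1.2 Our Contributions

First, we prove the theorem of Hua et al. with the same hypotheses and the same constant (Theorem 1). No lemma or outside result is used.

Second, we show that no smaller constant works for all data sets, even on the real line (Example 1).

Last, we consider tournaments on a tree. The guarantee in [3] is proportional to the number of rounds. We remove this factor when the sets used for scoring are nested and contain the neighborhoods of their subtrees (Theorem 2).

#### 1.2.1 What Makes This Proof Simpler?

The proof in [3] is already elementary, and we keep its division of the data into near and far objects. That proof first expresses the global score as a rescaled local score plus a remainder (Equation 3 there). It discards the scale factor (Inequality 4) and bounds the remainder (Inequality 5), which gives the score bound. For the selection bound, it returns to Equation 3, applies it to two objects, subtracts, and estimates the two resulting parts.

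We subtract before averaging. The near objects then contribute at most zero and can be dropped. The rescaling identity and the estimate of its scale factor are no longer needed, and the two derivations become one.

Section 2 gives the definitions, and Section 3 discusses earlier work. The proof is in Section 4. Section 5 treats tournaments, and Section 6 concludes.

## 2. TYPICALITY AND LOCAL TYPICALITY

Throughout, $S$ is a finite nonempty set of objects in a metric space with distance $d$. We fix a bandwidth $h>0$ and a neighborhood threshold $\sigma\ge 0$, and write

$$g(r)=\frac{1}{\sqrt{2\pi}}\,e^{-\frac{r^2}{2h^2}},\qquad G(x,y)=g(d(x,y)),\qquad \varepsilon=g(\sigma)=\frac{1}{\sqrt{2\pi}}\,e^{-\frac{\sigma^2}{2h^2}}.$$

The function $g$ is positive and strictly decreasing on $[0,\infty)$. As in Theorem 2 of [3] and its proof, densities are Gaussian kernel estimates.

**Definition 1 (Simple typicality).** The **simple typicality** of $x\in S$ is

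$$T(x)=\frac1{|S|}\sum_{y\in S}G(x,y).\qquad ∎$$

**Definition 2 (Local simple typicality).** For a nonempty $C\subseteq S$, the **$\sigma$-local neighborhood** of $C$ is

$$N=LN(C,\sigma)=\{y\in S : d(x,y)\le\sigma\text{ for some }x\in C\}.$$

It contains $C$. The **local simple typicality** of $x\in C$ is

$$LT(x)=\frac1{|N|}\sum_{y\in N}G(x,y).\qquad ∎$$

In [3], these two scores are written $T(x,S)$ and $LT(x,C,\sigma)$.

## 3. RELATED WORK

Two lines of work are relevant here: typicality queries and fast kernel summation.

### 3.1 Typicality Queries

Hua et al. [3] introduced top-k typicality queries, local typicality and the local typicality tree (LT-tree). Their tournaments follow the 1-median algorithm of Cantone et al. [1]. For tournaments that use local typicality with groups of size $t$, they bound the error by $\varepsilon\lceil\log_t|S|\rceil$ [3, Theorem 3], and they invoke the same bound for the LT-tree. A journal extension [4] adds a third type of query, based on representative typicality.

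**How Does This Paper Relate?**

The statement of Theorem 1 is due to Hua et al., apart from the strictness of its first inequality. Their proof in [3] is the simplest earlier one that we know. Our comparisons are with that version, as we have not examined the proofs in [4]. The tournament in Section 5 is also theirs, and we contribute only its analysis under nesting.

### 3.2 Fast Kernel Summation

Treating near and far contributions differently is a classical idea. It appears in the fast Gauss transform [2] and in its dual-tree version [6]. Karppa et al. [5] compute the near contribution exactly and sample the rest. Their Lemma 3 combines the two parts with weights proportional to their sizes, much as Equation 3 of [3] does.

**How Does This Paper Relate?**

We use the same division, but we never reconstruct a density from its parts. Discarding a term because the selected object optimizes a surrogate score is also a standard device, familiar from the analysis of empirical risk minimization. We claim neither idea as new. Our observation is that a single use of them gives both inequalities.

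## 4. LOCAL TYPICALITY APPROXIMATION

In this section, we prove the theorem and then show that its constant is tight.

### 4.1 One Argument for Both Inequalities

**Theorem 1 (Local typicality approximation [3]).** *Let $C\subseteq S$ be nonempty. Let $\widetilde o$ maximize $LT$ over $C$, and let $o$ maximize $T$ over $C$, with ties broken arbitrarily. Then*

$$T(o)-T(\widetilde o)<\varepsilon, \tag{1}$$

*and, for every $x\in C$,*

$$T(x)-LT(x)<\varepsilon. \tag{2}$$

**Proof.** The left sides of (1) and (2) are the averages over $y\in S$ of, respectively,

$$G(o,y)-G(\widetilde o,y)\qquad\text{and}\qquad G(x,y)-LT(x).$$

In either case the terms with $y\in N$ sum to at most $0$, since their average is $LT(o)-LT(\widetilde o)\le0$ or $LT(x)-LT(x)=0$. Each remaining term is less than $\varepsilon$, being a kernel value at distance greater than $\sigma$ minus a nonnegative number. So the whole sum is at most $|S\setminus N|\,\varepsilon<|S|\,\varepsilon$. ∎

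The proof is unchanged if $N$ is replaced, in the definition of $LT$, by any set between $LN(C,\sigma)$ and $S$. It therefore covers the enlarged neighborhoods of [3, Section 5.3.2] as well.

### 4.2 Tightness of the Bound

Could a longer argument give a smaller constant? The following example shows that it could not.

**Example 1 (Tightness).** Fix $h$ and $\sigma$. On the real line, take a set $A$ of $m$ points in $[-m-1,-m]$ and a set $B$ of $m^2$ points in $(\sigma,\sigma+1/m]$. Let $C=\{0\}\cup A$ and $S=C\cup B$. Every point of $B$ is farther than $\sigma$ from $C$, so $N=C$.

Let $m\to\infty$. The fraction of $S$ lying in $B$ tends to $1$, so $T(0)\to\varepsilon$. Moreover, for all $a\in A$,

$$LT(0)\le\frac{g(0)}{m+1}+g(m)\to0,\qquad LT(a)\ge\frac{g(1)}2,\qquad T(a)\le\frac{g(0)}{m}+g(m)\to0.$$

Thus $o=0$ and $\widetilde o\in A$ for large $m$. The left side of (1), and the left side of (2) at $x=0$, both tend to $\varepsilon$. ∎

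## 5. LOCAL TYPICALITY IN TOURNAMENTS

Suppose that each group in a tournament promotes its member of largest local typicality. By (1), the best surviving value of $T$ falls by less than $\varepsilon$ per round. Adding these losses gives Theorem 3 of [3]. Must the losses accumulate? They do not if the neighborhoods grow from round to round, because the differences of kernel values then telescope.

### 5.1 Nested Neighborhoods

**Definition 3 (Nested tournament).** Take a finite rooted tree whose leaves are the objects of a nonempty set $C\subseteq S$. Let $C_v$ be the set of objects below node $v$. Each internal node $v$ has a **reference set** $N_v$ such that

- $LN(C_v,\sigma)\subseteq N_v\subseteq S$, and
- $N_v\subseteq N_p$ if $p$ is the parent of $v$.

The winner at a leaf is its object. The winner at an internal node $v$ is an object $x$ maximizing $\sum_{y\in N_v}G(x,y)$ among the winners at the children of $v$. ∎

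An LT-tree with the exact neighborhoods $N_v=LN(C_v,\sigma)$ satisfies both conditions. If larger reference sets are used, nesting is an additional requirement. The randomized tournament of [3, Section 5.3.1] uses the neighborhood of the current contestants only, and need not satisfy the conditions.

**Theorem 2 (Nested tournaments).** *If $w$ is the winner at the root of a nested tournament on $C$, then $T(x)-T(w)<\varepsilon$ for every $x\in C$.*

**Proof.** Follow the path from the leaf $x$ to the root. Let $x=w_0,w_1,\dots,w_r=w$ be the winners on this path, and let $N_1\subseteq\dots\subseteq N_r$ be the reference sets of its internal nodes. By the choice of $w_i$,

$$\sum_{y\in N_i}\bigl(G(w_{i-1},y)-G(w_i,y)\bigr)\le0\qquad(1\le i\le r). \tag{3}$$

For $y\in S$, let $j(y)$ be the number of indices $i$ with $y\notin N_i$. By nesting, $y\in N_i$ exactly when $i>j(y)$. When we add the inequalities (3), the terms for each $y$ telescope, and we obtain

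$$\sum_{y\in S}\bigl(G(w_{j(y)},y)-G(w,y)\bigr)\le0.$$

Consequently,

$$T(x)-T(w)\le\frac1{|S|}\sum_{y\in S}\bigl(G(x,y)-G(w_{j(y)},y)\bigr).$$

A term with $j(y)=0$ vanishes. If $j(y)>0$, then $y\notin N_1$, so $d(x,y)>\sigma$ and the term is less than $\varepsilon$. Hence the average is less than $\varepsilon$. ∎

### 5.2 Query Answering

To answer a top-k query as in [3, Section 5.3.3], output the winner, delete its leaf and any nodes left without objects, and replay the affected nodes. Keep $S$ and the reference sets fixed, and repeat until $k$ objects have been output.

**Corollary 1 (Top-k answers).** *Apply this procedure to a nested tournament on $S$, with $k\le|S|$, and let $a_1,\dots,a_k$ be the outputs. List the objects of $S$ as $o_1,o_2,\dots$ in nonincreasing order of $T$. Then $T(o_i)-T(a_i)<\varepsilon$ for $1\le i\le k$.*

**Proof.** Deletions only shrink the sets $C_v$, so the tournament remains nested. When $a_i$ is selected, some $o_j$ with $j\le i$ is still present. Theorem 2 gives $T(o_i)\le T(o_j)<T(a_i)+\varepsilon$. ∎

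## 6. CONCLUSIONS

Both inequalities of the local typicality approximation theorem hold for the same reason. The error is an average in which the near terms total at most zero and each far term is less than $\varepsilon$. The constant $\varepsilon$ is optimal over all data sets, and it also bounds the error of a nested tournament of any depth. We have not determined how the worst-case error grows with the number of rounds when the reference sets are not nested.

## 7. REFERENCES

[1] D. Cantone et al. An efficient approximate algorithm for the 1-median problem in metric spaces. *SIAM Journal on Optimization*, 16(2):434–451, 2005.

[2] L. Greengard and J. Strain. The fast Gauss transform. *SIAM Journal on Scientific and Statistical Computing*, 12(1):79–94, 1991.

[3] M. Hua, J. Pei, A. W. C. Fu, X. Lin, and H.-F. Leung. Efficiently answering top-k typicality queries on large databases. In *VLDB'07*.

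[4] M. Hua, J. Pei, A. W. C. Fu, X. Lin, and H.-F. Leung. Top-k typicality queries and efficient query answering methods on large databases. *The VLDB Journal*, 18:809–835, 2009.

[5] M. Karppa, M. Aumüller, and R. Pagh. DEANN: Speeding up kernel-density estimation using approximate nearest neighbor search. arXiv:2107.02736.

[6] D. Lee, A. Gray, and A. Moore. Dual-tree fast Gauss transforms. In *NIPS'05*.
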